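# Q-Selection without a Dual Model: Coupled Retraining on Behavior-Occupancy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for choosing among Q-function estimates offline rest on a second assumption, such as a dual model that contains the importance weight or the Bellman residuals of all candidates. We show that no dual model is needed under two conditions: the learners can be rerun, and the data are i.i.d. transitions, with next actions, from a stationary distribution or discounted occupancy of the behavior policy. Our selector trains two learners at a time on a shared clipped advantage. It competes with any learner that fits its own Bellman targets, to $L^2$ error $\rho$, for policies between the behavior and target policies. The other learners are arbitrary, and the only coverage condition is a square-integrable target weight $w^\pi$.

For discount $\gamma\ge1/2$ and any nondecreasing penalty $\varphi$ with conjugate $\varphi^*$, the excess error is at most $24(1-\gamma)^{-1/2}\{\varphi(\rho+\epsilon)+\varphi^*(\|w^\pi\|_2)\}$, where $\epsilon=O(m^{-1/2})$ for $m$ validation transitions. A lower bound shows that these inequalities exhaust what any selector can guarantee in terms of $\rho$ and $\|w^\pi\|_2\ge2/(1-\gamma)$, up to a universal constant and the shift by $\epsilon$.

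## 1 INTRODUCTION

Offline reinforcement learning tunes its policies by off-policy evaluation (OPE). Value-based OPE methods such as Fitted Q-Evaluation (FQE; Le et al., 2019) have hyperparameters of their own. A fully offline pipeline therefore has to choose among several estimates of one Q-function.

Miyaguchi (2026) formalized this task as *Q-selection* and proposed the Duality-based Residual Estimator (DRE). DRE competes with the candidate of smallest Bellman residual, provided one of its dual models contains the normalized importance weight or the normalized residuals of all candidates. The user must thus guess correctly twice, once for the Q-function and once for the dual model. In supervised learning, one good hyperparameter is enough.

A fixed list of Q-functions does not allow such a guarantee, even if it contains the truth (Foster et al., 2022; Jia et al., 2024). However, a user who tunes hyperparameters also holds the learners that produced the list and can run them again. We propose **Selection by Duels**, which uses this access. For data from a stationary distribution or discounted occupancy of the behavior policy, it has two properties.

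1. **One good hyperparameter is enough.** The good learner must fit its own Bellman targets for policies that switch between behavior and target actions. It need not represent the weight or anything produced by a rival. With $K$ candidates, selection costs $2(K-1)$ additional FQE runs.
2. **Its guarantees are optimal up to constants and validation error.** By changing a penalty function, it matches every bound in terms of coverage and learner error that any selector can attain (Corollary 6.3).

The main device is a coupling of two training runs. Let $Aq(s,a)=q(s,\pi)-q(s,a)$. For a logged transition $(x,r,x')$, the FQE target is $r+\gamma(q+Aq)(x')$. Given two learners with iterates $q$ and $q'$, we replace both $Aq$ and $Aq'$ by

$$c=\operatorname{median}\{Aq,\;Aq',\;0\}.\tag{1}$$

Each learner still evaluates a valid policy, and the two policies generally differ. Because $c$ is shared, the difference of their temporal-difference (TD) errors is an *on-policy* TD difference, which held-out data can test. The bias from clipping is controlled by the disagreement between the learners, and the same test bounds that disagreement.

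Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Section 5 gives the method, Section 6 the results, and Section 7 their limits. Complete proofs are in the appendices.

## 2 PREVIOUS WORK

**Selection from a fixed list.** Validation by residual regression (Farahmand and Szepesvári, 2011) and DRE both use an auxiliary function class. Tournaments build test functions from the candidates and assume more about the instance. BVFT uses pushforward concentrability (Xie and Jiang, 2021; Zhang and Jiang, 2021), and LSTD-Tournament uses well-conditioned pairwise matrices (Liu et al., 2025).

The closest selector to ours is pairwise Bellman validation (PBV; van der Laan et al., 2026). It tests each candidate against its differences from the others, and requires either a coercivity condition or an accurate weight estimate. We use the same test function. Our coupling makes coercivity hold automatically, for the reason that on-policy TD learning is stable (Tsitsiklis and Van Roy, 1997).

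**Selection among learners.** Lee et al. (2022) prove oracle inequalities for offline policy optimization with nested classes. Miyaguchi (2022) tunes FQE when a candidate approximates the Bellman operator itself. Our learners need not be nested, and the good one is judged only on its own iterates.

**Auxiliary policies.** Changing a policy where actions matter little is the "skipping" idea of Weisz et al. (2023). Tkachuk et al. (2024, 2025) apply it offline with trajectories, all-policy coverage and linear realizability. *Safe to Switch* (2026) uses policy replacement for linear OPE under target coverage. Our switching policies belong to this line of work, which estimates values within one given feature class. The new element is the coupling (1), in which two learners determine each other's policies. Extracting an answer from competitors of whom only one is reliable is also the theme of refereed games (Feige and Kilian, 1997).

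Our lower bound uses the planted subsets of Foster et al. (2022).

**Table 1: Requirements beyond having one good candidate**

| Method | Access | Additional requirement |
|---|---|---|
| BVFT | fixed list | pushforward concentrability |
| LSTD-Tournament | fixed list | well-conditioned matrices |
| PBV | fixed list | coercivity or an accurate weight |
| DRE | fixed list | dual model for the weight or all residuals |
| Selection by Duels | reruns | Assumption 3.2, and accuracy of the good learner on switching policies |

## 3 PRELIMINARIES

### 3.1 Definitions

**Environment.** The Markov decision process has initial law $p_1$, transition kernel $P_+$, and rewards in $[-1,1]$ with mean $\bar r$. The discount is $\gamma\in[1/2,1)$, and $H:=1/(1-\gamma)$. We write $x=(s,a)$ and $f(s,\pi):=\mathbb E_{a\sim\pi(s)}f(s,a)$. All functions are measurable.

The target policy $\pi$ has value $J^\pi$, Q-function $q^\pi$ and Bellman operator $\mathcal B^\pi$. Its occupancy is $\mu^\pi:=\sum_{k\ge0}\gamma^k\nu_k$, where $\nu_k$ is the law of the state-action pair after $k$ steps. A function $q$ gives the value estimate $\mathscr J_Q(q):=\mathbb E_{s\sim p_1}q(s,\pi)$.

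**Data.** A transition $z=(x,r,x')$ has $x\sim\mu_{\rm b}$, a reward and next state drawn from the environment, and $a'\sim\pi_{\rm b}(s')$. Here $\pi_{\rm b}$ is the conditional law of the action under $\mu_{\rm b}$. If next actions are logged, $\pi_{\rm b}$ need not be known.

We have a training set $\mathcal D$ and an independent validation set $\mathcal D'$ of $m\ge2$ i.i.d. transitions. The average over $\mathcal D'$ is $\widehat{\mathbb E}$. The symbols $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu_{\rm b})$, and $Pf(x):=\mathbb E[f(x')\mid x]$.

**Residual and weight.** Let $R^\pi(q):=\|q-\mathcal B^\pi q\|_2$ and $w^\pi:=d\mu^\pi/d\mu_{\rm b}$. Then

$$|\mathscr J_Q(q)-J^\pi|\le\|w^\pi\|_2\,R^\pi(q)\tag{2}$$

(Miyaguchi, 2026, Proposition 3.1). Since $\mu^\pi$ has mass $H$, we always have $\|w^\pi\|_2\ge H$.

**Switching policies.** A *switching rule* is a function $u:\mathcal S\times\mathcal A\to[0,1]$. Its policy draws $a\sim\pi_{\rm b}(s)$ and, with probability $u(s,a)$, replaces it by a draw from $\pi(s)$. The Bellman operator of this policy is

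$$\mathcal B^uq=\bar r+\gamma P(q+u\,Aq),\qquad Aq(s,a):=q(s,\pi)-q(s,a).$$

The rules $u\equiv1$ and $u\equiv0$ give the target and behavior policies. The function $\mathcal B^uq$ is the regression function of the observable target $r+\gamma(q+uAq)(x')$. This target lies in $[-H,H]$ whenever $q$ does.

### 3.2 Assumptions

**Assumption 3.1 (target coverage).** $\mu^\pi\ll\mu_{\rm b}$ and $\|w^\pi\|_2<\infty$.

The switching policies need not be covered.

**Assumption 3.2 (flow).** For a logged transition, $\gamma\,\mathbb P(s'\in E)\le\mathbb P(s\in E)$ for every set $E$ of states.

This holds if $\mu_{\rm b}$ is a stationary distribution of $\pi_{\rm b}$, or its normalized discounted occupancy from any initial law. It does not involve the target policy or any mixing time.

**Assumption 3.3 (boundedness).** Every function returned by a learner takes values in $[-H,H]$.

Clipping enforces this without increasing any regression error.

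## 4 PROBLEM FORMULATION

Let $\Lambda$ be a set of $K\ge2$ hyperparameters. Each $\lambda\in\Lambda$ provides a candidate $\widehat q_\lambda$, with value $\widehat J_\lambda:=\mathscr J_Q(\widehat q_\lambda)$. It also provides a *learner* $L_\lambda$, which receives $(q,u)$ and tries to estimate $\mathcal B^uq$. For FQE, $L_\lambda$ is the regression step. Candidates and learners may use $\mathcal D$ and internal randomness, but not $\mathcal D'$.

**Question 4.1.** *Can a selector compete with one accurate learner when it has no dual model and the other learners are arbitrary?*

To ask about optimality, we need to describe all possible guarantees. Call $\lambda$ *$\rho$-accurate* if $R^\pi(\widehat q_\lambda)\le\rho$ and there is a set $\mathcal F\ni0$ such that

$$L_\lambda(q,u)\in\mathcal F,\qquad\|L_\lambda(q,u)-\mathcal B^uq\|_2\le\rho\qquad\text{for all }q\in\mathcal F\text{ and all }u.$$

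This strong notion is used for the lower bound. The upper bounds involve only the errors incurred in finitely many runs.

**Definition 4.1 (attainable guarantee).** Let $\Gamma:[2H,\infty)\times[0,\infty)\to[0,\infty]$ be nondecreasing in each argument. It is *attainable* if, for some sample size, one estimator $\widehat J$ satisfies

$$\mathbb P\{|\widehat J-J^\pi|\le\Gamma(W,\rho)\}\ge2/3$$

for all $(W,\rho)$ and all instances that satisfy Assumptions 3.1–3.3, have $\|w^\pi\|_2\le W$, and have two hyperparameters of which one is $\rho$-accurate. The estimator receives the transitions, $\pi$, $\pi_{\rm b}$, $p_1$, $\gamma$, and complete descriptions of both candidates and learners. It may output any real number.

Prior knowledge is expressed by setting $\Gamma=\infty$ outside the known range. The PAC guarantee of Miyaguchi (2026) has the form $\Gamma(W,\rho)=W(\kappa\rho+\epsilon')$.

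**Question 4.2.** *Which guarantees are attainable, and does one method match them all?*

## 5 METHOD

The selector repeatedly compares two hyperparameters and discards one. Each comparison has a training step and a validation step.

### 5.1 Coupled Training

Let $T:=\lceil(H/2)\ln m\rceil$, so that $\gamma^T\le m^{-1/2}$. Write $\operatorname{av}_t:=\frac1{2T}\sum_{t=1}^{2T}$.

The *duel* of $\lambda$ and $\lambda'$ starts at $q_0=q_0'=0$. For $t=0,\dots,2T-1$, it sets

$$c_t=\operatorname{median}\{Aq_t,Aq_t',0\},\qquad u_t=\frac{c_t}{Aq_t},\qquad u_t'=\frac{c_t}{Aq_t'},\tag{3}$$

$$q_{t+1}=L_\lambda(q_t,u_t),\qquad q'_{t+1}=L_{\lambda'}(q_t',u_t').$$

In (3), $0/0$ is read as $1$. A median of three numbers lies between any two of them. Hence $u_t$ and $u'_t$ are switching rules, and $c_t$ lies between $Aq_t$ and $Aq'_t$.

The *fitting error* of $\lambda$ is

$$\rho_{\lambda,\lambda'}:=\big\{\operatorname{av}_t\|q_t-\mathcal B^{u_{t-1}}q_{t-1}\|_2^2\big\}^{1/2},\qquad\rho_\lambda:=\max_{\lambda'\ne\lambda}\rho_{\lambda,\lambda'}.$$

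The selector never observes these errors. A $\rho$-accurate hyperparameter has $\rho_\lambda\le\rho$.

The *value of the duel* is

$$\bar J:=\frac1T\sum_{t=T+1}^{2T}\mathscr J_Q\Big(\frac{q_t+q_t'}2\Big).$$

### 5.2 Validation and Elimination

Let $g_t:=q_t-q_t'$. Define the TD error

$$e_t(z):=q_t(x)-r-\gamma(q_{t-1}+c_{t-1})(x'),$$

and define $e_t'$ in the same way from $q'$. The shared term cancels in their difference:

$$e_t(z)-e_t'(z)=g_t(x)-\gamma g_{t-1}(x').\tag{4}$$

With $\widehat G:=\{\widehat{\mathbb E}\operatorname{av}_tg_t(x)^2\}^{1/2}$, the two *scores* are

$$S:=\frac{[\widehat{\mathbb E}\operatorname{av}_tg_t(x)e_t(z)]_+}{\widehat G},\qquad S':=\frac{[-\widehat{\mathbb E}\operatorname{av}_tg_t(x)e_t'(z)]_+}{\widehat G}.$$

Both are zero if $\widehat G=0$. Like DRE, a score is a lower estimate of a residual, here obtained from a single test function.

A *penalty* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)<\infty$. Its conjugate is $\varphi^*(y):=\sup_{s\ge0}\{ys-\varphi(s)\}$. The two hyperparameters are charged

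$$b:=|\widehat J_\lambda-\bar J|+12\sqrt H\,\varphi(S),\qquad b':=|\widehat J_{\lambda'}-\bar J|+12\sqrt H\,\varphi(S').\tag{5}$$

**Algorithm 1: Selection by Duels**

```
sort Λ by the candidate values Ĵ_λ
while more than one hyperparameter remains:
    let λ and λ' be the first and last remaining
    run their duel and compute the charges (5)
    remove the one with the larger charge (either one if tied)
return the remaining candidate and its value Ĵ*
```

Only $K-1$ duels are run. In the analysis, we regard all duels as fixed before $\mathcal D'$ is drawn.

## 6 RESULTS

**Theorem 6.1 (oracle inequality).** *Let Assumptions 3.1–3.3 hold, let $\delta\in(0,1)$, and put*

$$\epsilon:=7H\sqrt{\frac{\ln(3K^2/\delta)}m}.$$

*For any learners and any penalty $\varphi$, with probability at least $1-\delta$ over $\mathcal D'$,*

$$|\widehat J_*-J^\pi|\le\min_{\lambda\in\Lambda}\Big\{|\widehat J_\lambda-J^\pi|+24\sqrt H\,\big[\varphi(\rho_\lambda+\epsilon)+\varphi^*(\|w^\pi\|_2)\big]\Big\}.\tag{6}$$

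No function-class complexity appears in (6), and the term for $\lambda$ does not involve the errors of its rivals. The bracket is at least $\|w^\pi\|_2(\rho_\lambda+\epsilon)$ by the definition of $\varphi^*$. The next theorem shows that both the factor $\sqrt H$ and the replacement of this product by a sum are necessary.

**Theorem 6.2 (lower bound).** *Every attainable guarantee satisfies, for all $W\ge2H$ and $\rho\ge0$,*

$$\Gamma(2H,\rho)+\Gamma(W,0)\ge\frac1{288}\min\{\sqrt H\,W\rho,\;H\}.\tag{7}$$

The reason is that the data cannot distinguish a slightly inaccurate learner under good coverage from an exact learner under poor coverage.

### 6.1 Answers to Research Questions

**Question 4.1.** The answer is yes. Three penalties cover the main cases.

**Corollary 6.1.** *On the event of Theorem 6.1, the following bounds hold for every $\lambda$.*

1. *(Known coverage.) If $\varphi(s)=\bar Ws$ and $\|w^\pi\|_2\le\bar W$, then*
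$$|\widehat J_*-J^\pi|\le|\widehat J_\lambda-J^\pi|+24\sqrt H\,\bar W(\rho_\lambda+\epsilon).$$
2. *(Known tolerance.) If $\varphi$ is $0$ on $[0,\eta]$ and $\infty$ beyond, and $\rho_\lambda+\epsilon\le\eta$, then*
$$|\widehat J_*-J^\pi|\le\|w^\pi\|_2\{R^\pi(\widehat q_\lambda)+24\sqrt H\,\eta\}.$$
3. *(No prior knowledge.) If $\varphi(s)=\sqrt m\,s^2/2$, then*
$$|\widehat J_*-J^\pi|\le|\widehat J_\lambda-J^\pi|+12\sqrt{H/m}\,\{\|w^\pi\|_2^2+m(\rho_\lambda+\epsilon)^2\}.$$

*Proof.* The conjugates at $y=\|w^\pi\|_2$ are $0$, $\eta y$ and $y^2/(2\sqrt m)$. Part 2 also uses (2). ∎

For least-squares FQE, the fitting error can be bounded in advance. Let $\mathcal D$ consist of $m\ge2T$ i.i.d. transitions, divided into $2T$ batches of size $\lfloor m/(2T)\rfloor$. Suppose that every learner uses only the first $t$ batches to produce its $t$-th iterate.

Call $\lambda$ a *least-squares hyperparameter* if two conditions hold. Its $t$-th iterate minimizes the squared loss on batch $t$ over a finite class $\mathcal F_\lambda\ni0$ bounded by $H$. Its candidate averages iterates $T+1,\dots,2T$ of the run with $u\equiv1$. For such $\lambda$, put

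$$\tau_\lambda:=\sup_{q\in\mathcal F_\lambda,\;u}\;\min_{f\in\mathcal F_\lambda}\|f-\mathcal B^uq\|_2+H\sqrt{\frac{T\ln(KT|\mathcal F_\lambda|/\delta)}m}.$$

**Corollary 6.2 (non-nested classes).** *In this setting, let Assumptions 3.1–3.3 hold, and let $\tau$ be the smallest $\tau_\lambda$ among the least-squares hyperparameters. There is a universal $C$ such that, with probability at least $1-2\delta$,*

$$|\widehat J_*-J^\pi|\le\begin{cases}C\sqrt H\,\bar W\tau&\text{for the first penalty, if }\|w^\pi\|_2\le\bar W,\\[2pt] C\sqrt{H/m}\,(\|w^\pi\|_2^2+m\tau^2)&\text{for the third penalty.}\end{cases}$$

In particular, suppose that one class is closed under the switching operators. This follows from Bellman completeness for all policies. The third penalty then gives error $\widetilde O(m^{-1/2})$ with no tuning parameter, however large or misspecified the other classes are.

**Question 4.2.** The bounds (6) match all attainable guarantees.

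**Corollary 6.3.** *For every attainable $\Gamma$ there is a penalty with the following property. Let Assumptions 3.1–3.3 hold, let $W\ge\max\{2H,\|w^\pi\|_2\}$, and suppose that some $\lambda$ has $\max\{R^\pi(\widehat q_\lambda),\rho_\lambda\}\le\rho$. Then, for any $K$ and $m$, with probability at least $1-\delta$,*

$$|\widehat J_*-J^\pi|\le14400\;\Gamma(W,\rho+\epsilon).$$

*Proof.* Let $a=1/288$. Put $\varphi(s)=\Gamma(2H,s)/(a\sqrt H)$ where $\Gamma(2H,s)<aH/2$, and $\varphi(s)=\infty$ elsewhere. If this function is identically infinite, use any penalty.

Write $\Gamma_0=\Gamma(W,\rho+\epsilon)$. If $\Gamma_0\ge aH/2$, the claim follows from $|\widehat J_*-J^\pi|\le2H$.

Otherwise, $\Gamma(2H,s)+\Gamma(W,0)<aH$ whenever $\varphi(s)<\infty$. For these $s$, (7) gives $a\sqrt H\,Ws\le\Gamma(2H,s)+\Gamma(W,0)$. Hence both $\varphi^*(W)$ and $\varphi(\rho+\epsilon)$ are at most $\Gamma_0/(a\sqrt H)$. By (2),

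$$|\widehat J_\lambda-J^\pi|\le W\rho\le\varphi(\rho+\epsilon)+\varphi^*(W).$$

The right side of (6) is therefore at most $50\Gamma_0/a$. ∎

Theorem 6.2 also determines what remains of the PAC guarantee without a dual model.

- **With a known bound $\bar W\ge2H$, the optimal coefficient is $\kappa=\Theta(\sqrt H)$.** Suppose that $\bar W(\kappa\rho+\epsilon')$ is attainable for $W\le\bar W$, with $\epsilon'\le H/(1152\bar W)$. Taking $W=\bar W$ and $\rho=\sqrt H/\bar W$ in (7) gives $\kappa\ge\sqrt H/576$. Corollary 6.1 and (2) attain $\kappa=25\sqrt H$.
- **With no prior knowledge, the product form is impossible.** Suppose that $W(\kappa\rho+\epsilon')$ is attainable for all $W$. Take $W=\max\{2H,1152\kappa\sqrt H\}$ and $\rho=\sqrt H/W$. Then (7) gives $\epsilon'\ge H/(1152W)$, whatever the sample size.

Finally, neither of our two additional requirements can simply be dropped. The next statement recasts the obstructions of Foster et al. (2022) and Jia et al. (2024) in our setting.

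**Proposition 6.1.** *Modify Definition 4.1 either by removing Assumption 3.2, or by requiring accuracy only for $u\equiv1$. In both cases, every attainable guarantee has $\Gamma(2H,0)\ge H/576$.*

### 6.2 Proof Sketch of Theorem 6.1

The score of $\lambda$ is at most its fitting error plus noise, whatever its rival does. By (4), the sum of the two scores bounds an on-policy quadratic form in $g$. Under Assumption 3.2, this form controls both the difference of the two residuals and the variation of $g$ across actions. The latter bounds the bias from clipping. Together these facts give

$$|\bar J-J^\pi|\le6\sqrt H\,\|w^\pi\|_2\,(S'+\rho_\lambda+\epsilon).$$

Thus a rival can move the value of the duel away from $J^\pi$ only by raising its own score. The penalty charges it for doing so, and its net gain is bounded through $\varphi^*(\|w^\pi\|_2)$. If $\lambda$ is eliminated, its rival's value must therefore be accurate, and every remaining value lies between the two.

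## 7 CONCLUSION

On behavior-occupancy data, rerunning the learners removes the need for a dual model in Q-selection. One learner that is accurate on switching policies is enough. The price is a factor $\sqrt H$ and a trade-off between unknown coverage and unknown fitting error, and both are unavoidable for independent transitions.

We have not shown that the dependence of $\epsilon$ on $H$ and $K$ is optimal. Corollary 6.2 also loses a factor $\sqrt T$ to sample splitting. The lower bound does not cover complete trajectories, which might permit better guarantees.

## A PROOF OF THEOREM 6.1

Condition on $\mathcal D$ and on the learners' randomness. In this appendix,

$$W:=\|w^\pi\|_2,\qquad\ell:=\ln(3K^2/\delta),\qquad\sigma:=H\sqrt{\ell/m},$$

so that $\epsilon=7\sigma$. Fix an ordered pair $(\lambda,\lambda')$ and write $\rho=\rho_{\lambda,\lambda'}$. Define

$$\Delta_t:=q_t-\bar r-\gamma P(q_{t-1}+c_{t-1})=\mathbb E[e_t\mid x],$$

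and define $\Delta_t'$ likewise. Since $u_tAq_t=c_t$, we have $\operatorname{av}_t\|\Delta_t\|_2^2=\rho^2$. Put

$$h_t:=\Delta_t-\Delta_t'=g_t-\gamma Pg_{t-1},\qquad\tilde g_t(s,a):=g_t(s,a)-g_t(s,\pi_{\rm b}),$$

$$G^2:=\operatorname{av}_t\|g_t\|_2^2,\qquad\mathcal N^2:=\operatorname{av}_t\big\{\|h_t\|_2^2+\gamma\|\tilde g_{t-1}\|_2^2\big\}.$$

### A.1 The Energy Inequality

**Lemma A.1.** $\mathcal N^2+G^2/H\le2\operatorname{av}_t\langle g_t,h_t\rangle$.

*Proof.* Let $v(s)=g_{t-1}(s,\pi_{\rm b})$, so that $Pg_{t-1}(x)=\mathbb E[v(s')\mid x]$. Jensen's inequality and Assumption 3.2 give

$$\|\gamma Pg_{t-1}\|_2^2\le\gamma^2\,\mathbb E\,v(s')^2\le\gamma\,\mathbb E\,v(s)^2=\gamma\|g_{t-1}\|_2^2-\gamma\|\tilde g_{t-1}\|_2^2.$$

Expanding the square gives

$$\|h_t\|_2^2=2\langle g_t,h_t\rangle-\|g_t\|_2^2+\|\gamma Pg_{t-1}\|_2^2.$$

Combine the two displays and average over $t$. Since $g_0=0$, we have $\operatorname{av}_t\|g_{t-1}\|_2^2\le G^2$, and the claim follows. ∎

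### A.2 The Value of a Duel

**Lemma A.2.** $|\bar J-J^\pi|\le W(2\rho+3\mathcal N+2m^{-1/2})$.

*Proof.* Let $f_t=(q_t+q_t')/2$ and $\zeta_t=f_t-\mathcal B^\pi f_{t-1}$. Then

$$f_t-q^\pi=\zeta_t+(\mathcal B^\pi f_{t-1}-\mathcal B^\pi q^\pi).$$

For $t>T$, unrolling this identity $T$ times gives

$$\mathscr J_Q(f_t)-J^\pi=\sum_{k=0}^{T-1}\gamma^k\!\int\zeta_{t-k}\,d\nu_k+\gamma^T\!\int(f_{t-T}-q^\pi)\,d\nu_T.$$

Average over $T<t\le2T$. Each pair $(t-k,k)$ occurs at most once, so

$$|\bar J-J^\pi|\le2\operatorname{av}_t\int|\zeta_t|\,d\mu^\pi+2H\gamma^T.\tag{8}$$

The last term is at most $2Wm^{-1/2}$, because $H\le W$.

From $\mathcal B^\pi f=\bar r+\gamma P(f+Af)$ we obtain

$$\zeta_t=\Delta_t-\tfrac12h_t+\gamma P(c_{t-1}-Af_{t-1}).\tag{9}$$

Since $c_{t-1}$ lies between $Aq_{t-1}$ and $Aq'_{t-1}$,

$$|c_{t-1}-Af_{t-1}|(s,a)\le\tfrac12|Ag_{t-1}|(s,a)\le\tfrac12|\tilde g_{t-1}|(s,\pi)+\tfrac12|\tilde g_{t-1}|(s,a).$$

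The state marginal $\mu^\pi_{\mathcal S}$ of $\mu^\pi$ satisfies $\mu^\pi_{\mathcal S}=p_1+\gamma\mu^\pi P_+\ge\gamma\mu^\pi P_+$. Therefore

$$\int\gamma P|c_{t-1}-Af_{t-1}|\,d\mu^\pi\le\tfrac12\int|\tilde g_{t-1}|\,d\mu^\pi+\tfrac12\int|\tilde g_{t-1}|\,d(\mu^\pi_{\mathcal S}\otimes\pi_{\rm b})\le W\|\tilde g_{t-1}\|_2.$$

The last step is Cauchy–Schwarz. The second measure has density $w^\pi(s,\pi_{\rm b})$ with respect to $\mu_{\rm b}$, and this density has norm at most $W$ by Jensen's inequality.

Applying Cauchy–Schwarz to the other terms of (9) gives

$$\operatorname{av}_t\int|\zeta_t|\,d\mu^\pi\le W\operatorname{av}_t\big\{\|\Delta_t\|_2+\tfrac12\|h_t\|_2+\|\tilde g_{t-1}\|_2\big\}\le W\Big(\rho+\sqrt{\tfrac14+\tfrac1\gamma}\;\mathcal N\Big).$$

The square root is at most $3/2$. Substituting into (8) proves the lemma. ∎

### A.3 Concentration

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $X\le B$ almost surely, with $B>0$, then with probability at least $1-e^{-\ell}$,

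$$\widehat{\mathbb E}X-\mathbb EX\le\sqrt{\frac{2\ell\,\mathbb EX^2}m}+\frac{B\ell}{3m}.\tag{10}$$

**Lemma A.3.** *With probability at least $1-3e^{-\ell}$,*

$$S\le\rho+3\sigma\qquad\text{and}\qquad\mathcal N\le\sqrt{2H}\,(S+S'+6\sigma).$$

*Proof.* Write $|g(x)|_\circ:=\{\operatorname{av}_tg_t(x)^2\}^{1/2}$, and define $|\Delta(x)|_\circ$ in the same way. Both are at most $2H$.

*The score.* Regression targets lie in $[-H,H]$. Given $x$, the variable $\operatorname{av}_tg_t(x)e_t(z)$ therefore ranges over an interval of length at most $2H|g(x)|_\circ$. Apply Hoeffding's inequality conditionally on $x_1,\dots,x_m$. With probability at least $1-e^{-\ell}$,

$$\widehat{\mathbb E}\operatorname{av}_tg_te_t\le\widehat{\mathbb E}\operatorname{av}_tg_t\Delta_t+\sqrt2\,\sigma\widehat G\le\widehat G\,\big\{(\widehat{\mathbb E}|\Delta|_\circ^2)^{1/2}+\sqrt2\,\sigma\big\}.$$

The variable $|\Delta|_\circ^2$ is at most $4H^2$, has mean $\rho^2$, and has second moment at most $4H^2\rho^2$. By (10), with probability at least $1-e^{-\ell}$,

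$$\widehat{\mathbb E}|\Delta|_\circ^2\le\rho^2+2\sqrt2\,\rho\sigma+\tfrac43\sigma^2\le(\rho+\sqrt2\,\sigma)^2.$$

Hence $S\le\rho+2\sqrt2\,\sigma\le\rho+3\sigma$.

*The energy.* Define

$$Z:=2\operatorname{av}_tg_t(x)\{g_t(x)-\gamma g_{t-1}(x')\}-\frac{|g(x)|_\circ^2}{2H}.$$

Lemma A.1 gives $\mathbb EZ\ge\mathcal N^2+G^2/(2H)$. By (4) and the definition of the scores,

$$\widehat{\mathbb E}Z\le2(S+S')\widehat G-\frac{\widehat G^2}{2H}\le2H(S+S')^2.$$

We can also write $Z=\operatorname{av}_tg_t(x)\{(2-\frac1{2H})g_t(x)-2\gamma g_{t-1}(x')\}$, so $|Z|\le8H|g(x)|_\circ\le16H^2$. Apply (10) to $-Z$. With probability at least $1-e^{-\ell}$,

$$\mathbb EZ-\widehat{\mathbb E}Z\le8\sqrt2\,G\sigma+\tfrac{16}3\sigma^2\le\frac{G^2}{2H}+72H\sigma^2.$$

Combining the three bounds gives $\mathcal N^2\le2H\{(S+S')^2+36\sigma^2\}$. ∎

### A.4 Elimination

By a union bound, Lemma A.3 holds for all ordered pairs with probability at least $1-\delta$. We work on this event. Using $\sqrt{2H}\ge2$ and $m^{-1/2}\le\sigma$, Lemmas A.2 and A.3 give

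$$|\bar J-J^\pi|\le\sqrt{2H}\,W(3S'+4\rho+28\sigma)\le6\sqrt H\,W(S'+\rho_\lambda+\epsilon).\tag{11}$$

Fix $\lambda$ and put $s=\rho_\lambda+\epsilon$. We may assume $\varphi(s)<\infty$. If the algorithm returns $\lambda$, the bound for $\lambda$ in (6) holds because $\varphi(s)+\varphi^*(W)\ge0$.

Otherwise $\lambda$ is removed in a duel with some $\lambda'$, so $b'\le b$. Since $S\le s$, both charges are finite. From (5) and the triangle inequality,

$$|\widehat J_{\lambda'}-J^\pi|\le|\widehat J_\lambda-J^\pi|+2|\bar J-J^\pi|+12\sqrt H\,\{\varphi(s)-\varphi(S')\}.$$

Substituting (11) gives

$$\begin{aligned}|\widehat J_{\lambda'}-J^\pi|&\le|\widehat J_\lambda-J^\pi|+12\sqrt H\,\big\{[WS'-\varphi(S')]+Ws+\varphi(s)\big\}\\&\le|\widehat J_\lambda-J^\pi|+24\sqrt H\,\{\varphi(s)+\varphi^*(W)\}.\end{aligned}$$

The last step uses $WS'-\varphi(S')\le\varphi^*(W)$ and $Ws\le\varphi(s)+\varphi^*(W)$.

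At this duel, $\lambda$ and $\lambda'$ had the two extreme remaining values. The final output lies between them and therefore satisfies the same bound. Since $\lambda$ was arbitrary, (6) follows. ∎

## B PROOF OF COROLLARY 6.2

Fix a least-squares hyperparameter $\lambda$, and let $\beta_\lambda$ be the first term of $\tau_\lambda$. Fix a step $t$ in one of its $K$ runs, namely its $K-1$ duels and its run with $u\equiv1$. Given the earlier batches and the learners' randomness, $q_{t-1}\in\mathcal F_\lambda$ and $u_{t-1}$ are fixed.

Batch $t$ is then an i.i.d. regression sample of size $n\ge m/(4T)$. Its target $y$ satisfies $|y|\le H$ and has regression function $f_\star=\mathcal B^{u_{t-1}}q_{t-1}$. The excess loss $\xi_f=(f-y)^2-(f_\star-y)^2$ satisfies

$$\mathbb E\xi_f=\|f-f_\star\|_2^2,\qquad|\xi_f|\le4H^2,\qquad\mathbb E\xi_f^2\le16H^2\,\mathbb E\xi_f.$$

Let $\ell_\lambda=\ln(4K^2T|\mathcal F_\lambda|/\delta)$. Apply (10) to $\pm\xi_f$ on the batch, and take a union bound over functions, steps, runs and hyperparameters. With probability at least $1-\delta$, every batch mean differs from $\mathbb E\xi_f$ by at most $\frac12\mathbb E\xi_f+18H^2\ell_\lambda/n$.

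Comparing the empirical minimizer with the best function in $\mathcal F_\lambda$ gives

$$\|q_t-f_\star\|_2^2\le3\beta_\lambda^2+72H^2\ell_\lambda/n.$$

Hence $\rho_\lambda+\epsilon\le C'\tau_\lambda$ for a universal $C'$. Inequality (8) also applies to the iterates of the run with $u\equiv1$. It gives $|\widehat J_\lambda-J^\pi|\le C'\|w^\pi\|_2\tau_\lambda$, after enlarging $C'$.

Both claims now follow from Corollary 6.1. For the second, we also use $2\|w^\pi\|_2\tau_\lambda\le(\|w^\pi\|_2^2+m\tau_\lambda^2)/\sqrt m$. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 Proof of Theorem 6.2

Suppose that $\Gamma$ is attained with $m$ transitions in total. Fix $W\ge2H$ and $\rho>0$, the case $\rho=0$ being trivial. Set

$$p:=\frac{4\gamma H}{W^2}\le\gamma(1-\gamma)\le\frac14,\qquad\theta:=\frac13\min\{\sqrt H\,W\rho,\;H\}.$$

Let $N>9m^2$ be a multiple of $6$. We construct two families of instances, called worlds I and II.

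**Shared structure.** The actions are $0,1,2$. The states are $s_0$, $s_1$, two blocks $U$ and $V$ of $N$ states each, and three absorbing states $o_0,o_1,o_2$. The reward is $j\theta/H$ at $o_j$ and zero elsewhere, so $o_j$ has value $j\theta$. The initial law is uniform on $\{s_0,o_0,o_1\}$.

An instance is indexed by hidden sets $U_1\subset U$ of size $N/2$ and $V_1\subset V$ of size $N/3$. Below, a transition to a set goes to a uniformly random element of it.

- From $s_0$, action $1$ leads to $U_1$, and the other actions lead to $U\setminus U_1$.
- From $s_1$, actions $0,1,2$ lead to $o_0$, $V_1$ and $V\setminus V_1$, respectively.

The remaining transitions ignore the action and depend on the world.

| From | World I | World II |
|---|---|---|
| $U_1$ | $o_0$ | $\{o_0,s_1\}$ |
| $U\setminus U_1$ | $s_1$ | $\{o_0,s_1\}$ |
| $V_1$ | $o_0$ | $o_1$ |
| $V\setminus V_1$ | $\{o_1,o_2\}$ | $\{o_0,o_2\}$ |

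The target policy always plays $1$. Its values are $J_{\rm I}=\theta/3$ and $J_{\rm II}=\theta/3+\gamma^4\theta/6$, so

$$J_{\rm II}-J_{\rm I}\ge\frac\theta{96}=\frac1{288}\min\{\sqrt H\,W\rho,\;H\}.\tag{12}$$

The behavior policy plays $0$ or $1$ with equal probability at $s_0$. At $s_1$, it plays $0,1,2$ with probabilities $1-3p,\,p,\,2p$. Elsewhere it plays $1$.

Let $\mu_{\rm b}$ be its normalized discounted occupancy, so that Assumption 3.2 holds. This distribution is the same in all instances and is uniform within each block. Its state masses satisfy

$$\mu_{\rm b}(s_0)=\frac1{3H},\quad\mu_{\rm b}(U)=\frac\gamma{3H},\quad\mu_{\rm b}(s_1)=\frac{\gamma^2}{6H},\quad\mu_{\rm b}(V)=\frac{\gamma^3p}{2H},\quad\mu_{\rm b}(o_2)=\frac{\gamma^4p}6,$$

and $\mu_{\rm b}(o_0),\mu_{\rm b}(o_1)\ge1/3$.

**Coverage.** We compute $\|w^\pi\|_2^2=\sum_x\mu^\pi(x)^2/\mu_{\rm b}(x)$. The target never reaches $o_2$. The states $o_0$ and $o_1$ together contribute at most $3H^2$. The pair $(s_0,1)$ and the set $U_1$ each contribute at most $2H/3$. Since $H\ge2$, these terms sum to at most $\frac{11}3H^2$.

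World I has no other terms, so there $\|w^\pi\|_2\le2H$. In world II, the pair $(s_1,1)$ and the set $V_1$ add

$$\frac{(\gamma^2+\gamma^3)H}{6p}\le\frac{\gamma H}{3p}=\frac{W^2}{12}.$$

Since $\frac{11}3H^2\le\frac{11}{12}W^2$, world II has $\|w^\pi\|_2\le W$.

**Learners.** The same two learners are supplied in every instance. They ignore the data and return $0$ on inputs outside the sets described below.

Learner I works on the functions $q=y(\mathbf 1_{o_1}-\mathbf 1_{o_2})$ with $y\in[0,\theta]$. For every $u$, it replaces $y$ by $\theta/H+\gamma y$. Its candidate is the fixed point $y=\theta$.

In world I, $\mathcal B^uq$ equals $\theta/H+\gamma y$ at $o_1$, equals $2\theta/H-\gamma y$ at $o_2$, and vanishes elsewhere. The learner is therefore wrong only at $o_2$, by $3\theta/H$. Its $L^2$ error is

$$\frac{3\theta}H\sqrt{\frac{\gamma^4p}6}\le\frac{\sqrt6\,\theta}{\sqrt H\,W}\le\rho.$$

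The same bound holds for the residual of its candidate. Thus learner I is $\rho$-accurate in world I.

Learner II works on the functions $q$ with values in $[0,2\theta]$ that have three properties:

- they depend on the action only at $s_1$;
- they are constant on $U$ and on $V$;
- they satisfy $q(o_j)=jy$ for some $y\in[0,\theta]$.

It returns the world-II value of $\mathcal B^uq$. Writing $\pi_u$ for the switching policy, this function is as follows.

| At | $o_j$ | $V$ | $(s_1,0)$ | $(s_1,1),(s_1,2)$ | $U$ | $s_0$ |
|---|---|---|---|---|---|---|
| Value | $j(\theta/H+\gamma y)$ | $\gamma y$ | $0$ | $\gamma q(V)$ | $\frac\gamma2q(s_1,\pi_u)$ | $\gamma q(U)$ |

The output has the same three properties and does not depend on the hidden sets. The candidate is the fixed point for $u\equiv1$, which is $q^\pi$ in world II. Thus learner II is $0$-accurate in world II.

**Indistinguishability.** Draw $U_1$ and $V_1$ independently and uniformly. Each transition contains at most one block state. Define its *skeleton* by replacing that state with the symbol $U$ or $V$.

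The skeleton has the same law in both worlds. Indeed, a transition from $U$ goes to $\{o_0,s_1\}$ uniformly, a transition from $V$ goes to $\{o_0,o_1,o_2\}$ uniformly, and all other transition rules are shared.

Condition on the hidden sets, on the skeletons, and on which of the four cells $U_1,\,U\setminus U_1,\,V_1,\,V\setminus V_1$ contains each block state. The block states are then independent and uniform in their cells. Each cell has at least $N/3$ elements, so drawing them without replacement changes the law by at most $\binom m2\frac3N$ in total variation.

After this change, average over the hidden sets. By permutation symmetry, the states from each block form a uniformly random sequence of distinct elements, whatever their cells were. The resulting law is the same in both worlds. Hence the two averaged data laws $\mathbb P_{\rm I}$ and $\mathbb P_{\rm II}$ are within $3m^2/N<1/3$ in total variation.

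**Conclusion.** All other inputs to the estimator coincide in the two worlds. Attainability gives

$$\mathbb P_{\rm I}\{|\widehat J-J_{\rm I}|\le\Gamma(2H,\rho)\}\ge\tfrac23,\qquad\mathbb P_{\rm II}\{|\widehat J-J_{\rm II}|\le\Gamma(W,0)\}\ge\tfrac23.$$

If (7) failed, these events would be disjoint by (12). The total variation distance would then be at least $1/3$, a contradiction. ∎

**Remark C.1.** In world II, the weight $w^\pi$ and the residual of candidate I each determine $V_1$. A dual model that contains a positive multiple of either one, for every $V_1$, must have cardinality exponential in $N$. Theorem 6.1 applies to these instances with $\rho_\lambda=0$ and has no dependence on $N$.

### C.2 Proof of Proposition 6.1

Use the construction above with $W=2H$ and $\theta=H/3$. Both worlds then have $\|w^\pi\|_2\le2H$, and their values differ by at least $H/288$. It suffices to make learner I exact in world I.

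*Without Assumption 3.2.* Condition $\mu_{\rm b}$ on $s\ne o_2$. The only error of learner I now lies on a null set. The weight norm does not increase, since the target never visits $o_2$.

*With accuracy required only for $u\equiv1$.* Let the behavior policy play $0$ at $o_2$. Allow the functions of learner I to take an arbitrary value in $[-H,H]$ at $(o_2,0)$, and let the learner return $2\theta/H-\gamma y$ there. Its candidate is again its fixed point. The operator $\mathcal B^\pi$ does not read the value at $(o_2,0)$, so the output equals $\mathcal B^\pi q$ on the support of $\mu_{\rm b}$.

In both cases, the skeleton laws still agree. The testing argument therefore gives $2\Gamma(2H,0)\ge H/288$. ∎
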